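\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\VR}{\mathrm{VR}^{(\alpha)}}

\title{A Short Proof of the Variance Asymptotics for Score-Function Gradient Estimators in Importance-Weighted Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-function gradient estimators of importance-weighted variational bounds depend on a control variate, whose choice decides whether additional importance samples help or hurt. The key theorem of Daudel, Tran and Zhang (2026) gives the asymptotic variance of these estimators for every deterministic control variate and identifies the best one. Its proof expands a logarithm, applies limit theorems for ratios of sample means and estimates a singular remainder. We give a short, self-contained proof that needs none of these steps. The effect of deleting one sample converges by dominated convergence, and the Efron--Stein inequality turns its limit into the asymptotic variance. The estimator enters the argument through a single derivative. The same derivative gives the $N^{-3}$ variance of the zero-baseline estimator with $N$ samples, and short additions recover the expansion of the expected gradient and the results for arithmetic and geometric mean baselines. All these results are obtained under weaker moment conditions than before.
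\end{abstract}

\noindent\textbf{Keywords:} VIMCO $\cdot$ Control variates $\cdot$ Signal-to-noise ratio $\cdot$ Efron--Stein inequality

\section{Introduction}

Variational inference (VI) fits a tractable density to a posterior by maximizing a lower bound on the marginal log likelihood \citep{blei}. The bound can be tightened by averaging $N$ importance weights inside the logarithm. This gives the IWAE bound of \citet{burda} and, when the weights are raised to a power $1-\alpha$, the VR-IWAE bound of \citet{dbsd}.

For discrete latent variables, the gradients of these bounds are usually estimated with the score function \citep{williams} and a control variate. The VIMCO estimators of \citet{mnih} use one baseline per sample. \citet{lievin} argued, by a Taylor approximation, that a suitable baseline makes the signal-to-noise ratio (SNR) grow like $\sqrt N$. A rigorous theory is due to \citet{dtz}, hereafter DTZ, and has since been applied to variable selection by \citet{mai}.

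The result that DTZ call their key theorem (their Theorem 3) computes the leading variance of the VIMCO estimator with a deterministic baseline and minimizes it. Their proof, the only one we know of, splits the estimator into a ratio of sample means and a Taylor remainder. Both parts are treated with limit theorems for ratios from \citet{dr}, and the remainder needs a further estimate because it is singular when one weight dominates.

This paper proves the theorem without splitting the estimator. We delete one sample, find the limit of the rescaled change, and apply the Efron--Stein inequality to the estimator minus the sum of these limits. The tools are classical. The inequality is due to \citet{es} and \citet{steele}, and the use of the limiting effect of one point to obtain a limiting variance is familiar from geometric probability \citep{py}. In importance sampling, \citet{ks} and \citet{kvgs} combine deletion of a sample with Efron--Stein inequalities to get upper bounds for self-normalized estimators. Our contribution is the observation that for VIMCO this method gives the exact constants, and that everything it requires can be read off one derivative.

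Section~\ref{sec:back} defines the estimators. Section~\ref{sec:mean} treats their common expectation. Section~\ref{sec:var} treats their variance: it contains the key theorem (Theorem~\ref{thm:key}), its companions and a comparison with the original proof. Section~\ref{sec:ex} illustrates the weaker assumptions and Section~\ref{sec:ccl} concludes. Proofs are in the appendix. The whole proof of the key theorem consists of Appendices~\ref{app:prop} and~\ref{app:key} and the two short lemmas of Appendix~\ref{app:tech}. No result of DTZ or of \citet{dr} is used.

\section{Background}\label{sec:back}

Fix an observation $x$ and $\alpha\in[0,1)$. Let $p(x,z)$ be a joint density and $q_\phi(z)$ a variational density, both with respect to a $\sigma$-finite measure $\nu$ on the latent space $\mathsf Z$. The parameter $\phi$ ranges over an open subset of a Euclidean space, and $\psi$ is one of its coordinates. Let $z,z_1,z_2,\ldots$ be i.i.d.\ with density $q_\phi$, and write $w(z)=p(x,z)/q_\phi(z)$. The VR-IWAE bound is
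\[
\ell_N^{(\alpha)}=\frac1{1-\alpha}\,\E\log\Big(\frac1N\sum_{j=1}^N w(z_j)^{1-\alpha}\Big).
\]
We express everything through the score $X$ and the tempered weight $Y$, scaled to have mean one:
\[
X=\partial_\psi\log q_\phi(z),\qquad \kappa=\E\big(w(z)^{1-\alpha}\big),\qquad Y=\frac{w(z)^{1-\alpha}}{\kappa},\qquad m=\E(XY).
\]
A subscript $i$ on a function of $z$ means evaluation at $z_i$. Put $S_N=Y_1+\dots+Y_N$ and $S_{-i}=S_N-Y_i$. Since $\partial_\psi\log w(z)=-X$, the score-function form of the gradient is
\begin{equation}\label{eq:grad}
\partial_\psi\ell_N^{(\alpha)}=\frac1{1-\alpha}\,\E\sum_{i=1}^N X_i\Big[\log\frac{\kappa S_N}{N}-(1-\alpha)\frac{Y_i}{S_N}\Big].
\end{equation}
Given baselines $f_{-i}\ge0$, with $f_{-i}$ not depending on $z_i$, the VIMCO($\alpha$) estimator of DTZ is
\begin{equation}\label{eq:vimco}
g_N=\frac1{1-\alpha}\sum_{i=1}^N X_i\Big[\log\frac{S_N}{S_{-i}+f_{-i}/\kappa}-(1-\alpha)\frac{Y_i}{S_N}\Big].
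\end{equation}
Its SNR is $|\E(g_N)|/\sqrt{\V(g_N)}$. The case $\alpha=0$, $f_{-i}=0$ is the High-ESS OVIS estimator of \citet{lievin}.

\section{Importance-weighted VI by Deleting One Sample}

We work in the setting of DTZ. Thus $q_\phi(z)$ is differentiable in $\phi$, and the expectations that we differentiate may be differentiated under the integral sign. This gives \eqref{eq:grad} and $\E(X)=0$. Their two basic assumptions are in force in every statement below.
\begin{enumerate}[label=\textsf{(A\arabic*)},leftmargin=*]
\item\label{A1} The function $p(x,\cdot)$ is $\nu$-integrable, and $p(x,\cdot)$ and $q_\phi$ are positive $\nu$-a.e.
\item\label{A2} $\E(S_n^{-\mu})<\infty$ for some $n\ge1$ and some $\mu>1$.
\end{enumerate}
By \ref{A1}, $0<\kappa<\infty$ and $Y>0$ a.s. The role of \ref{A2} is to supply a dominating variable, as follows (see Appendix~\ref{app:tech}).

\begin{lem}\label{lem:M}
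Let $T_N=Y_3+\dots+Y_N$. For some $N_0$, the variable $M=\sup_{N\ge N_0}N/T_N$ belongs to $L^6$.
\end{lem}

From now on $N\ge N_0$. Note that $M$ is independent of $(z_1,z_2)$, and that $T_N/N\to1$ a.s.\ by the law of large numbers.

\subsection{Asymptotics for the Expected Gradient}\label{sec:mean}

Let $\VR=(1-\alpha)^{-1}\log\kappa$ be the variational R\'enyi bound \citep{li}, and let $\gamma^2=(1-\alpha)^{-1}\V(Y)$.

\begin{thm}\label{thm:mean}
If $X,XY\in L^1$, then $\partial_\psi\ell_N^{(\alpha)}\to\partial_\psi\VR$ as $N\to\infty$. If also $Y^2,XY^2\in L^1$, then
\[
\partial_\psi\ell_N^{(\alpha)}=\partial_\psi\VR-\frac{\partial_\psi[\gamma^2]}{2N}+o\Big(\frac1N\Big).
\]
\end{thm}

Appendix~\ref{app:mean} contains the proof. DTZ obtain this expansion from a third-order Taylor polynomial of $\log(S_N/N)$. We first subtract $\log(\kappa S_{-i}/N)$ from the $i$th bracket in \eqref{eq:grad}, which is the cancellation behind the estimators of \citet{mnih} and \citet{lievin}. Dominated convergence then applies to what is left.

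\subsection{Asymptotics for the Variance}\label{sec:var}

\subsubsection{Deterministic baselines}

Here is the key theorem. DTZ assume that $Y\in L^h$ and $X\in L^{h'}$ with $h>8$ and $h'>4$, which implies our hypothesis by the Cauchy--Schwarz inequality.

\begin{thm}\label{thm:key}
Suppose that $X,Y,XY\in L^2$ and that all the baselines equal a constant $\eta\ge0$. Then, as $N\to\infty$,
\begin{equation}\label{eq:key}
\V(g_N)=\frac{V_\eta}{N}+o\Big(\frac1N\Big),\qquad V_\eta=\frac1{(1-\alpha)^2}\,\V\Big(\alpha Y(X-m)-\frac\eta\kappa X\Big).
\end{equation}
If $\V(X)>0$ and $\tilde z$ has density proportional to $q_\phi w^{1-\alpha}$, then the minimizer of $V_\eta$ is
\[
\eta^\star=\alpha\kappa\,\frac{\V(\partial_\psi\log q_\phi(\tilde z))}{\V(X)}.
\]
\end{thm}

The proof is in Appendix~\ref{app:key}. Since $S_N=S_{-i}+Y_i$, the $i$th term of \eqref{eq:vimco} is a function of $z_i$ and $S_{-i}$, and this function does not depend on $N$. The next proposition handles such sums.

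\begin{prop}\label{prop:delete}
Suppose that $Y\in L^2$, and let $r\in\{1,2\}$. Let $k(z,t)$ be measurable in $z$ and continuously differentiable in $t>0$, with $k(z,t)\to0$ as $t\to\infty$. Suppose that there are square-integrable functions $U$ and $A$ of $z$ such that, almost surely,
\begin{equation}\label{eq:hyp}
\sup_{t>0}\,t^{r+1}|\partial_tk(z,t)|\le U,\qquad \lim_{t\to\infty}t^{r+1}\partial_tk(z,t)=-rA.
\end{equation}
Set $G_N=\sum_{i=1}^Nk(z_i,S_{-i})$ and $H=A-r\,\E(A)\,Y$. Then
\begin{equation}\label{eq:lin}
\V\Big(N^rG_N-\sum_{i=1}^NH_i\Big)=o(N),
\end{equation}
and consequently $N^{2r-1}\V(G_N)\to\V(H)$.
\end{prop}

We prove this in Appendix~\ref{app:prop}. The two parts of $H$ are the two effects of a sample on $G_N$. It contributes a term of its own, which gives $A$. It also shifts the second argument of every other term by $Y$, which gives $-r\,\E(A)\,Y$.

Theorem~\ref{thm:key} is the case $r=1$. For $\alpha=\eta=0$ the constant $V_\eta$ vanishes, and the same function $k$ satisfies \eqref{eq:hyp} with $r=2$. This gives the next result (Appendix~\ref{app:zero}).

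\begin{thm}\label{thm:zero}
Suppose that $\alpha=0$, that $Y,XY^2\in L^2$ and that all the baselines are zero. Then, as $N\to\infty$,
\[
\V(g_N)=\frac1{N^3}\,\V\Big(\frac{XY^2}2-\E(XY^2)\,Y\Big)+o\Big(\frac1{N^3}\Big).
\]
\end{thm}

The estimator is unbiased and $\partial_\psi\mathrm{VR}^{(0)}=0$. By Theorem~\ref{thm:mean}, the SNR of High-ESS OVIS therefore has order $\sqrt N$ whenever $\partial_\psi[\gamma^2]$ and the variance constant above are nonzero.

\subsubsection{Arithmetic and geometric mean baselines}

Let $\lambda\ge0$, and let $\lambda_N\ge0$ tend to $\lambda$. Consider the random baselines
\[
f_{-i}^{\mathrm{AM}}=\frac{\lambda_N}{N-1}\sum_{j\ne i}w(z_j)^{1-\alpha},\qquad
f_{-i}^{\mathrm{GM}}=\lambda\prod_{j\ne i}w(z_j)^{(1-\alpha)/(N-1)}.
\]
The estimators of \citet{mnih} have $\alpha=0$ and $\lambda_N=\lambda=1$. The VIMCO-zvAM($\alpha$) estimator of DTZ uses $f_{-i}^{\mathrm{AM}}$ with $\lambda_N=Ne^{-(1-\alpha)/N}-N+1$, so that $\lambda=\alpha$. At order $1/N$, each baseline behaves like its almost sure limit.

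\begin{thm}\label{thm:amgm}
Suppose that $X,Y,XY\in L^2$.
\begin{enumerate}[label=(\roman*)]
\item For $f_{-i}^{\mathrm{AM}}$, \eqref{eq:key} holds with $\eta=\lambda\kappa$.
\item We have $\log Y\in L^2$. For $f_{-i}^{\mathrm{GM}}$, \eqref{eq:key} holds with $\eta=\lambda\kappa\exp(\E\log Y)$.
\item If $\alpha=0$ and $XY^2\in L^2$, then VIMCO-zvAM($0$) satisfies
\[
N^3\,\V(g_N)\longrightarrow\V\Big(\frac{XY^2}2-\E(XY^2)\,Y-\frac X2\Big).
\]
\end{enumerate}
\end{thm}

Appendix~\ref{app:amgm} deduces this from \eqref{eq:lin} for the zero baseline. In particular, the estimators of \citet{mnih} have $N\V(g_N)\to(\eta/\kappa)^2\,\V(X)$, which is the source of the SNR decay found by DTZ.

\subsubsection{Discussion}

The original proof of the key theorem has four ingredients:
\begin{enumerate}[label=(\alph*)]
\item a bound on the Taylor remainder of the logarithm (DTZ, Lemma 2);
\item expansions of the mean and variance of ratios of sample means (DTZ, Lemma 5), applied to the leading term and again, with a squared denominator, to the remainder;
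\item an estimate for the part of the remainder that contains $(1-Y_i/S_N)^{-1}$ (DTZ, Proposition 4);
\item bounds on inverse moments of sample means (DTZ, Lemma 4).
\end{enumerate}
Items (b) and (d) are imported from \citet{dr}. We keep a version of (d), namely Lemma~\ref{lem:M}, and prove it in a few lines. Proposition~\ref{prop:delete} replaces (a), (b) and (c) together. The variance formula in (b) is itself the special case $k(z,t)=A/(t+Y)^r$ of that proposition, so by this route the whole theorem takes no more work than one of its former inputs.

The assumptions improve because our dominating variables are products of independent factors, so that no H\"older exponents have to be chosen. (A factorization of this kind also appears in the proof of (c).) Table~\ref{tab} compares the hypotheses. As a by-product, \eqref{eq:lin} and the central limit theorem show that $N^{r-1/2}(G_N-\E G_N)$ converges in law to $\mathcal N(0,\V(H))$.

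\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Result in DTZ & Moments in DTZ & Result here & Moments here\\
\midrule
Theorem 1, limit & $h=4$, $h'>2$ & Theorem~\ref{thm:mean} & $X,XY\in L^1$\\
Theorem 1, expansion & $h=8$, $h'=4$ & Theorem~\ref{thm:mean} & also $Y^2,XY^2\in L^1$\\
Theorem 3 & $h>8$, $h'>4$ & Theorem~\ref{thm:key} & $X,Y,XY\in L^2$\\
Theorem 4 & $h>12$, $h'>4$ & Theorem~\ref{thm:zero} & $Y,XY^2\in L^2$\\
Theorems 2, 6 (AM) & $h>8$, $h'>4$ & Theorem~\ref{thm:amgm}(i) & $X,Y,XY\in L^2$\\
Theorems 2, 5 (GM) & $h,h'>8$, log moments & Theorem~\ref{thm:amgm}(ii) & $X,Y,XY\in L^2$\\
Theorem 6, $\alpha=0$ & $h>12$, $h'>4$ & Theorem~\ref{thm:amgm}(iii) & also $XY^2\in L^2$\\
\bottomrule
\end{tabular}
\caption{Moment conditions in addition to \ref{A1} and \ref{A2}. The exponents mean $Y\in L^h$ and $X\in L^{h'}$. In each row, the second column implies the fourth by Cauchy--Schwarz.}
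\label{tab}
\end{table}

\section{Gaussian Example}\label{sec:ex}

The difference between the assumptions matters when the approximation is narrower than the posterior. Take $\alpha=0$, $p(z|x)=\mathcal N(z;0,1)$ and $q_\phi(z)=\mathcal N(z;\phi,\sigma^2)$, with $\sigma^2<1$ fixed. Then $\log Y$ is a quadratic in $z$ with positive leading coefficient, so $Y$ is bounded away from zero and \ref{A2} holds. The score is $X=(z-\phi)/\sigma^2$. For $j\ge0$ and $h>1$,
\[
\E(|X|^jY^h)\propto\int|z-\phi|^j\exp\Big(-\frac{hz^2}2+\frac{(h-1)(z-\phi)^2}{2\sigma^2}\Big)\rmd z,
\]
which is finite exactly when $\sigma^2>1-1/h$. The range of the key theorem thus grows from $\sigma^2>7/8$ to $\sigma^2>1/2$. The range of the $N^{-3}$ formula grows from $\sigma^2>11/12$ to $\sigma^2>3/4$, which is the whole range in which its constant is finite.

\section{Conclusion}\label{sec:ccl}

The asymptotic variance of a VIMCO estimator is determined by the effect of deleting one sample, and this effect is governed by one derivative. This gives a short proof of the key theorem of DTZ and of the other five theorems of their paper. It also confirms their expectation that the moment assumptions could be relaxed. We have not treated their VIMCO-zv$\star$($\alpha$) estimator. Its baseline has an empirical variance of the scores in the denominator, which Lemma~\ref{lem:M} does not control.

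\appendix

\section{Proof for Section~\ref{sec:mean}}\label{app:mean}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
For $y,t>0$, let
\[
J(y,t)=\log\frac{t+y}t-\frac y{t+y}=\int_t^\infty\frac{y^2\,\rmd u}{u(u+y)^2}.
\]
Then $0\le J(y,t)\le\min(y/t,\,y^2/t^2)$, and $t^2J(y,t)\to y^2/2$ as $t\to\infty$.

The variable $\log(\kappa S_{-1}/N)$ is independent of $X_1$. It is integrable by Lemma~\ref{lem:M}, since $|\log u|\le u+1/u$. As $\E(X_1)=0$, we may subtract it from the first bracket in \eqref{eq:grad}. By symmetry,
\begin{equation}\label{eq:meanid}
(1-\alpha)\,\partial_\psi\ell_N^{(\alpha)}=\E\big(NX_1J(Y_1,S_{-1})\big)+\alpha\,\E\Big(\frac{NX_1Y_1}{S_N}\Big).
\end{equation}
Both integrands are dominated by $|X_1|Y_1M\in L^1$, and they tend a.s.\ to $0$ and $X_1Y_1$. Hence \eqref{eq:meanid} tends to $\alpha m$.

Now let $Y^2,XY^2\in L^1$. We have $\E(NY_1/S_N)=1$ by symmetry, and $\E\big((X_1-m)Y_1/S_{-1}\big)=0$ by independence. Therefore
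\[
\E\Big(\frac{NX_1Y_1}{S_N}\Big)-m=N\,\E\Big((X_1-m)Y_1\Big[\frac1{S_N}-\frac1{S_{-1}}\Big]\Big)=-N\,\E\Big(\frac{(X_1-m)Y_1^2}{S_NS_{-1}}\Big).
\]
(This quantity is the bias of self-normalized importance sampling, and we claim no novelty for this step; compare \citealp[Theorem 2.1]{djkw}.) Substituting in \eqref{eq:meanid},
\[
N\big[(1-\alpha)\,\partial_\psi\ell_N^{(\alpha)}-\alpha m\big]=\E\Big(N^2X_1J(Y_1,S_{-1})-\alpha(X_1-m)Y_1^2\,\frac{N^2}{S_NS_{-1}}\Big).
\]
The integrand is dominated by $(2|X_1|+|m|)Y_1^2M^2\in L^1$, so the right-hand side tends to
\[
C=\big(\tfrac12-\alpha\big)\E(XY^2)+\alpha m\,\E(Y^2).
\]
To identify the constants, use $\partial_\psi\E(w(z)^u)=(1-u)\,\E(Xw(z)^u)$ with $u=1-\alpha$ and $u=2(1-\alpha)$. This gives $(1-\alpha)\,\partial_\psi\VR=\partial_\psi\log\kappa=\alpha m$ and
\[
(1-\alpha)\,\partial_\psi[\gamma^2]=\partial_\psi\frac{\E(w(z)^{2(1-\alpha)})}{\kappa^2}=(2\alpha-1)\,\E(XY^2)-2\alpha m\,\E(Y^2)=-2C.\qedhere
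\]
\end{proof}

\section{Proofs for Section~\ref{sec:var}}

\subsection{Proof of Proposition~\ref{prop:delete}}\label{app:prop}

Let $G_N^{-j}=\sum_{i\ne j}k(z_i,S_{-i}-Y_j)$ be the statistic computed without $z_j$. Then
\[
G_N-G_N^{-1}=k(z_1,S_{-1})+\sum_{i=2}^N\Delta_i,\qquad \Delta_i=k(z_i,S_{-i})-k(z_i,S_{-i}-Y_1).
\]
Both kinds of terms are integrals of $\partial_tk$:
\[
k(z_1,S_{-1})=-\int_{T_N+Y_2}^\infty\partial_tk(z_1,t)\,\rmd t,\qquad \Delta_2=\int_{T_N}^{T_N+Y_1}\partial_tk(z_2,t)\,\rmd t.
\]
Since $T_N/N\to1$ and $N/T_N\le M$, \eqref{eq:hyp} gives, almost surely,
\begin{align*}
N^rk(z_1,S_{-1})&\to A_1, & |N^rk(z_1,S_{-1})|&\le U_1M^r,\\
N^{r+1}\Delta_2&\to-rY_1A_2, & |N^{r+1}\Delta_2|&\le Y_1U_2M^{r+1}.
\end{align*}
By Lemma~\ref{lem:M}, each bound is a product of independent square-integrable variables. Both limits therefore hold in $L^2$, by dominated convergence. Next,
\[
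N^r\sum_{i=2}^N\Delta_i=\frac1N\sum_{i=2}^N\big(N^{r+1}\Delta_i+rY_1A_i\big)-rY_1\cdot\frac1N\sum_{i=2}^NA_i.
\]
The summands of the first average all have the same law, so this average tends to $0$ in $L^2$ by the triangle inequality. The second average is independent of $Y_1$ and tends to $\E(A)$ in $L^2$. Hence
\[
N^r\big(G_N-G_N^{-1}\big)\longrightarrow A_1-r\,\E(A)\,Y_1=H_1\quad\text{in }L^2.
\]
Apply the Efron--Stein inequality (Lemma~\ref{lem:ES}) to $F=N^rG_N-\sum_iH_i$ and $F_j=N^rG_N^{-j}-\sum_{i\ne j}H_i$, which are in $L^2$ by the bounds above. By symmetry,
\[
\V(F)\le N\,\big\|N^r(G_N-G_N^{-1})-H_1\big\|_2^2=o(N).
\]
This is \eqref{eq:lin}. Since $\V(\sum_iH_i)=N\V(H)$, the last claim follows from the triangle inequality for standard deviations. \qed

\subsection{Proof of Theorem~\ref{thm:key}}\label{app:key}

Put $c=\eta/\kappa$. Then $(1-\alpha)g_N=G_N$ for
\[
k(z,t)=X\Big[\log\frac{t+Y}{t+c}-\frac{(1-\alpha)Y}{t+Y}\Big].
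\]
This function vanishes as $t\to\infty$, and
\begin{equation}\label{eq:der}
\partial_tk(z,t)=X\Big[\frac{c-Y}{(t+Y)(t+c)}+\frac{(1-\alpha)Y}{(t+Y)^2}\Big].
\end{equation}
So \eqref{eq:hyp} holds with $r=1$, $U=|X|(c+2Y)$ and $A=X(\alpha Y-c)$. As $\E(A)=\alpha m$, we get $H=\alpha Y(X-m)-cX$, and Proposition~\ref{prop:delete} gives \eqref{eq:key}. Finally,
\[
\V(H)=\alpha^2\,\V\big(Y(X-m)\big)-2\alpha c\,\big[\E(X^2Y)-m^2\big]+c^2\,\V(X).
\]
The square bracket equals $\V(\partial_\psi\log q_\phi(\tilde z))$, because $\tilde z$ has density $Yq_\phi$. Minimizing this quadratic in $c$ gives $\eta^\star$. \qed

\subsection{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

For $\alpha=c=0$, \eqref{eq:der} reduces to
\[
\partial_tk(z,t)=-\frac{XY^2}{t(t+Y)^2}.
\]
Apply Proposition~\ref{prop:delete} with $r=2$, $U=|X|Y^2$ and $A=XY^2/2$. \qed

\subsection{Proof of Theorem~\ref{thm:amgm}}\label{app:amgm}

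Let $G_N^0$ be the statistic of Appendix~\ref{app:key} with $c=0$. For any baselines,
\[
(1-\alpha)g_N=G_N^0-\sum_{i=1}^NX_ib_i,\qquad b_i=\log\Big(1+\frac{f_{-i}}{\kappa S_{-i}}\Big).
\]
We know that $G_N^0$ satisfies \eqref{eq:lin} with $r=1$ and $H=\alpha Y(X-m)$. For (i) and (ii) it is thus enough to show that, with $e_i=Nb_i-\eta/\kappa$,
\begin{equation}\label{eq:small}
\Big\|\sum_{i=1}^NX_ie_i\Big\|_2^2=o(N).
\end{equation}
Indeed, $(1-\alpha)g_N$ then satisfies \eqref{eq:lin} with $H=\alpha Y(X-m)-\eta X/\kappa$.

\paragraph{Proof of (i) and (iii).} Here $b_i=\log(1+\lambda_N/(N-1))$ is deterministic and $Nb_i\to\lambda$, which gives \eqref{eq:small}. In case (iii), $b_i=-\log(1-1/N)-1/N$, so $N^2b_i\to1/2$. By Appendix~\ref{app:zero}, $g_N$ then satisfies \eqref{eq:lin} with $r=2$ and $H=XY^2/2-\E(XY^2)Y-X/2$.

\paragraph{Proof of (ii).} With $n$ as in \ref{A2}, Markov's inequality gives
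\[
\PP(Y\le u)^n\le\PP(S_n\le nu)\le nu\,\E(1/S_n),\qquad \PP(Y\ge u)\le1/u.
\]
So $\log Y$ has exponential tails and lies in $L^2$.

Let $\rho_i\in(0,1]$ be the ratio of the geometric mean of $(Y_j)_{j\ne i}$ to its arithmetic mean. Then $b_i=\log(1+\lambda\rho_i/(N-1))$. By the law of large numbers, $\rho_1\to\exp(\E\log Y)$ a.s., so $\|e_1\|_2\to0$ by bounded convergence.

Let $\rho'$ be the same ratio for $Y_3,\ldots,Y_N$, and obtain $e'$ from $e_1$ by replacing $\rho_1$ with $\rho'$. Then $|e_1-e'|\le2\lambda|\rho_1-\rho'|\le2\lambda|\log(\rho_1/\rho')|$. Writing $L$ for the average of $\log Y_3,\ldots,\log Y_N$,
\[
\log\frac{\rho_1}{\rho'}=\frac{\log Y_2-L}{N-1}-\log\Big(1+\frac{Y_2}{T_N}\Big)+\log\frac{N-1}{N-2}.
\]
The middle logarithm lies between $0$ and $Y_2M/N$. Hence $\|e_1-e'\|_2=O(1/N)$.

For $i=1,2$, neither $e_i$ nor $e'$ depends on $z_i$. Since $\E(X)=0$, the products $X_1X_2e_1e'$, $X_1X_2e_2e'$ and $X_1X_2(e')^2$ have mean zero. Cauchy--Schwarz and independence now give
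\[
\E(X_1e_1X_2e_2)=\E\big(X_1(e_1-e')\cdot X_2(e_2-e')\big)\le\E(X^2)\,\|e_1-e'\|_2^2=O(N^{-2}).
\]
The left-hand side of \eqref{eq:small} is therefore at most $N\,\E(X^2)\|e_1\|_2^2+O(1)=o(N)$. \qed

\section{Technical lemmas}\label{app:tech}

We use Doob's maximal inequality \citep{doob} in the following form: if $W\in L^6$ and $(\mathcal G_N)$ is a monotone sequence of $\sigma$-fields, then $\|\sup_N|\E(W\mid\mathcal G_N)|\|_6\le\frac65\|W\|_6$.

\begin{proof}[Proof of Lemma~\ref{lem:M}]
By \ref{A2}, $\E(1/S_n)<\infty$. The variable $S_{6n}$ is a sum of six independent copies of $S_n$ and exceeds each of them, so $\E(S_{6n}^{-6})\le\big(\E(1/S_n)\big)^6<\infty$. Let $\mathcal G_N=\sigma(S_N,S_{N+1},\ldots)$. For $N\ge6n$, symmetry gives $S_N/N=\E(S_{6n}/(6n)\mid\mathcal G_N)$, and so $N/S_N\le\E(6n/S_{6n}\mid\mathcal G_N)$ by Jensen's inequality. By Doob's inequality, $\sup_{N\ge6n}N/S_N\in L^6$. The sequence $(T_N)$ has the law of $(S_{N-2})$, and $N\le2(N-2)$ for $N\ge4$, so $N_0=6n+2$ works.
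\end{proof}

The second lemma is the Efron--Stein inequality. We include the standard martingale proof; see \citet[Section 3.1]{blm}.

\begin{lem}\label{lem:ES}
Let $F,F_1,\ldots,F_N$ be square-integrable functions of $z_1,\ldots,z_N$, where $F_j$ does not depend on $z_j$. Then $\V(F)\le\sum_{j=1}^N\|F-F_j\|_2^2$.
\end{lem}

\begin{proof}
The operators $P_j=\E(\,\cdot\mid z_1,\ldots,z_j)-\E(\,\cdot\mid z_1,\ldots,z_{j-1})$ are orthogonal projections of $L^2$ with mutually orthogonal ranges, and $F-\E(F)=\sum_jP_jF$. By independence, $P_jF_j=0$. Hence $\V(F)=\sum_j\|P_j(F-F_j)\|_2^2\le\sum_j\|F-F_j\|_2^2$.
\end{proof}

\end{document}
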